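# RelayMPC: The Minimax Regret of Context-Aware Control from Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware model predictive control (MPC) turns human instructions into disturbance forecasts, and the forecasting model can be fine-tuned on pairwise preferences. Its regret guarantees, however, rest on numerical losses. We determine what preferences alone can achieve. The stage costs are convex, unknown, and may change arbitrarily. Once per step, the controller learns which of two replayed trajectories was cheaper over the last $k$ steps. Up to a factor $T^{o(1)}$, the minimax regret is $\sqrt T+T2^{-k/2}$ for convex costs and $1+T2^{-k}$ for strongly convex costs. Thus one bit per step attains the full-information exponents exactly when the window reaches $(1-o(1))\log_2T$. Overlap between windows is essential. Any number of comparisons within disjoint episodes of length $k$ leaves regret $\Omega(T/\sqrt k)$, whereas sliding windows of a constant length already give regret $o(T)$.

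## I. Introduction

The disturbances acting on a building, a battery or a vehicle are often announced in words before they occur. InstructMPC, due to Wu, Ai and Li [1], exploits this. A language model converts instructions into forecasts, MPC acts on them, and the model is fine-tuned in closed loop. For a known quadratic cost, an affine model and a tailored numerical loss, they prove regret $O(\sqrt{T\log T})$.

Their implementation uses a different signal. It runs Direct Preference Optimization (DPO) [3] on deterministic labels, each recording which of two candidates was better over $k$ steps. Their analysis absorbs the difference into a *loss discrepancy* term, which is bounded only for the numerical loss. The distinction matters most when the cost belongs to a human operator, whose priorities are unknown and keep changing, because no numerical loss is then available. This raises the question:

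*Can preferences alone tune a controller to a cost that is never revealed and changes arbitrarily?*

The obstacle is scale. A comparison is unchanged when all costs in its window are doubled, while the best controller over the whole run depends on which periods mattered more. Our method, RelayMPC, uses overlapping windows to pass a unit of cost from each period to the next. The unit drifts as it is passed along. We make the drift a martingale that cancels in the regret analysis, and we prove that no method can do substantially better.

*a) Online control with numerical feedback.* Regret $\tilde O(\sqrt T)$ is known for adversarial convex costs [4], and polylogarithmic regret for quadratic and strongly convex costs [5], [6]. Xu [7] competes with general policy classes by tracking their simulated trajectories, a device we also use. In these works the controller is given the cost functions.

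*b) Learning from comparisons.* Comparisons suffice to optimize a fixed convex function [8], [9], and they have been used to learn a fixed MPC objective [10]. Wang, Xu and Jones [11] give closed-loop guarantees for a fixed utility under Bradley–Terry noise, and leave noise-free labels for future work. Lu et al. [12] study adversarial convex losses with comparisons inside a single round, where magnitudes can enter only through the noise. Closest to our question, Liu et al. [13] study rankings of finitely many actions with adversarial utilities. Nearly deterministic rankings force linear regret if they concern the current round, and nearly linear regret if they concern the whole past. Their positive results need noise or slow variation. The idea that ordinal comparisons of sums carry cardinal information is classical in utility theory [14], [15]. We are not aware of an earlier regret analysis of it with a finite window and a finite label rate.

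Our contributions are as follows.

1. **The RelayMPC framework.** With $k=\lceil\log_2T\rceil$, one comparison per step yields the $O(\sqrt{T\log T})$ rate of [1] for unknown, arbitrarily changing convex costs, including piecewise linear tariffs (Theorem IV.1). Strongly convex costs give logarithmic regret. The results extend to nonconvex models and randomly flipped labels.
2. **Matching lower bounds.** At every window length, the regret is optimal up to $T^{o(1)}$ among all methods that use these labels, including those based on DPO (Theorem IV.2).
3. **The role of overlap.** At a fixed, sufficiently large window length, sublinear regret is possible with sliding windows and impossible with disjoint episodes (Theorem IV.3).

## II. Preliminaries and Problem Formulation

Let $[T]=\{0,\dots,T-1\}$. The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad t\in[T],\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Write $z_t=(x_t,u_t)$. The controller knows $A,B$ and observes the state, so it knows all past disturbances.

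**Assumption 1.** The pair $(A,B)$ is stabilizable, and $w_t\in\mathcal W=\{w:\|w\|\le W\}$.

### A. Model Predictive Control

A model $g$ maps the context $c_t$ to forecasts $g^{(0)}(c_t),\dots,g^{(H-1)}(c_t)\in\mathcal W$, for any prediction horizon $H$. Fix design weights $Q,R\succ0$, and use the Riccati solution $P$ as terminal weight. By [2, Theorem 3.2], MPC driven by $g$ applies

$$u_t^g=-(R+B^\top PB)^{-1}B^\top\Big(PAx^g_t+\sum_{j<\min(H,T-t)}(F^\top)^jPg^{(j)}(c_t)\Big),\tag{2}$$

where $F=A-B(R+B^\top PB)^{-1}B^\top PA$ is stable. The resulting trajectory $z^g_t$ is therefore bounded uniformly in $g,t,H$, and the controller can simulate it online.

### B. Contextual MPC with Preference Feedback

Performance is measured by the operator's private stage costs $f_t$, which need not be related to $Q,R$.

**Assumption 2.** Each $f_t$ is convex, and for a known $G\ge1$,

$$\|u\|/G-G\le f_t(x,u)\le G(1+\|x\|^2+\|u\|^2).$$

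The lower bound says that very large inputs are costly. We assume no smoothness and no relation between consecutive costs. The sequence $(c_t,w_t,f_t)$ is arbitrary but fixed in advance.

After applying $u_t$, the controller may replay (1) on the recorded disturbances with two input sequences of its choice, obtaining trajectories $z'$ and $z''$. It receives the label

$$\operatorname{sign}\sum_{\tau=\max(0,t-k+1)}^{t}\big(f_\tau(z'_\tau)-f_\tau(z''_\tau)\big),\qquad \operatorname{sign}0:=1.\tag{3}$$

It receives no other information about the costs. Replays are not applied to the plant. The regret against a class $\mathcal G$ of models is

$$\mathrm{Reg}=\mathbb E\sum_{t\in[T]}f_t(z_t)-\inf_{g\in\mathcal G}\sum_{t\in[T]}f_t(z_t^g).$$

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $A,B,Q,R,W,G$ and on any other fixed parameters named in a statement. It never depends on $T,k,H$ or $|\mathcal G|$.

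## III. RelayMPC

### A. A Local Unit of Cost

Pole placement on the reachable subspace gives $K_0$ with $(A-BK_0)^nB=0$. We describe a trajectory by the sequence $v_t=u_t+K_0x_t$. For fixed disturbances,

$$z_t(v)=z_t(0)+\sum_{j=0}^{n}Z_jv_{t-j}\tag{4}$$

for fixed matrices $Z_j$, where $Z_0v_t=(0,v_t)$ and terms with negative index vanish. Thus $v_s$ affects only steps $s,\dots,s+n$. The total cost $J(v)=\sum_tf_t(z_t(v))$ is convex.

Let $v^g$ describe the trajectory of model $g$, and fix $V\ge1$ with $\|v_t^g\|\le V$ for all $g,t$. By (4), $z_t(0)$ is also bounded.

Let $e_s$ be the sequence whose only nonzero entry is a $1$ in the first coordinate of $v_s$. Assumption 2 gives $J(re_s)-J(0)\ge r/G-C$ for $r\ge0$. By convexity there is a constant $\bar r>0$ beyond which $r\mapsto J(re_s)$ has slope at least $1/(2G)$.

Convex functions that are bounded on a ball are Lipschitz on smaller balls. Hence there is a constant $L\ge2G$ such that $J$ is $L$-Lipschitz in each scalar entry whenever all entries are at most $V+\bar r+3$ in absolute value. On this set $|J|\le CT$. Define

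$$\kappa=L^2,\qquad d=\Big\lfloor\frac{k-n-1}{2}\Big\rfloor,\qquad h=\kappa2^{2-d},\qquad \epsilon=\frac{\kappa h}2,\qquad \delta=\frac1{4\kappa T^3}.$$

Fix a constant $k_0$ such that $k\ge k_0$ implies $d>3n$ and $\epsilon\le1/8$. For now assume $k_0\le k\le\lceil\log_2T\rceil$. Note that $\epsilon^2\le C2^{-k}$.

*Period* $b$ consists of steps $bd,\dots,bd+d-1$. Put $s_b=(b+1)d-n-1$ and $\varphi_b(r)=J(re_{s_b})$, so that a pulse at $s_b$ affects only the last $n+1$ steps of the period. Draw independent $r_b$ uniformly from $[\bar r,\bar r+1]$. The *unit* of period $b$ is the right derivative

$$a_b=\varphi_b'(r_b)\in[1/L,L].$$

The controller never learns $a_b$. It measures other quantities against it.

### B. Two Probes

**Scale probe.** For $\tau\in(0,\kappa]$, compare

$$(r_{b-1}+\delta)e_{s_{b-1}}+r_be_{s_b}\qquad\text{with}\qquad r_{b-1}e_{s_{b-1}}+(r_b+\tau\delta)e_{s_b}.$$

To first order, the cost difference is $\delta(a_{b-1}-\tau a_b)$. The label is monotone in $\tau$ and switches at a point of $[1/\kappa,\kappa]$.

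Take a grid of spacing $h$ with a fresh uniformly random offset, as in dithered quantization [16]. It has $2^{d-2}$ points in $(0,\kappa]$, so $d-1$ bisection probes locate the grid cell containing the switch. The midpoint $\hat\rho_b\in[1/(2\kappa),2\kappa]$ of that cell estimates $\rho_b=a_{b-1}/a_b$.

**Gradient probe.** Let $v$ be the sequence actually applied. Independently and uniformly, draw a step $s$ of period $b-1$, a coordinate $i\le m$, a number $U\in[-\kappa,\kappa]$, and $\xi\in[-1,1]^{mT}$. Let $\xi^\pm$ be $\xi$ with entry $(s,i)$ replaced by $\pm1$. Let $v^\pm$ equal $v+\delta\xi^\pm$ on steps $s-n,\dots,s+n$ and zero elsewhere. Compare

$$v^++(r_b+2\delta\kappa)e_{s_b}\qquad\text{with}\qquad v^-+(r_b+2\delta\kappa+2\delta U)e_{s_b},$$

and call the label $y$. Since $d>3n$, the pulse and $v^\pm$ affect disjoint sets of steps. By (4), the cost difference is $2\delta(Y-U\tilde a)$, where $\tilde a$ is a chord slope of $\varphi_b$ within $[r_b,r_b+4\kappa\delta]$ and

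$$Y=\frac{J(v+\delta\xi^+)-J(v+\delta\xi^-)}{2\delta}\in[-L,L].$$

### C. RelayMPC Framework

Let $|\mathcal G|=N\ge2$ and $0<\eta\le\eta_0:=1/(4V(2\kappa)^4)$. We use the multiplicative update of [18], with three interleaved learners to absorb the delay [19].

> **Algorithm 1: RelayMPC**
>
> Each learner holds a distribution $p$ on $\mathcal G$, initially uniform, and a number $\hat a$, initially $1$. Round $b=1,2,\dots$ belongs to learner $b\bmod3$.
>
> 1. During period $b-1$, apply $u_t=v_t-K_0x_t$, where $v_t=\sum_gp(g)v_t^g$.
> 2. At the last step of period $b$, make a gradient probe, obtaining $(s,i,y)$.
> 3. During the first $d-1$ steps of period $b+1$, obtain $\hat\rho_b$ by scale probes.
> 4. At the end of period $b+1$, if $b>3$, divide $\hat a$ by $\hat\rho_{b-2}\hat\rho_{b-1}\hat\rho_b$. Then, for every $b$, update
> $$p(g)\leftarrow p(g)\big(1+\eta\,\hat a\,y\,(v_s-v_s^g)_i\big).\tag{5}$$
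> 5. If $\hat a\notin[1/(2\kappa),2\kappa]$, reset $p$ and $\hat a$ to their initial values.

Rounds overlap in time, but each step carries at most one comparison. We always have $(2\kappa)^{-4}\le\hat a\le(2\kappa)^4$, so the factors in (5) lie in $[1/2,3/2]$. Their $p$-average is $1$, so $p$ remains a distribution.

In each probe, the two trajectories differ only within the most recent $2d+n+1\le k$ steps. The label (3) is therefore the sign of the full cost difference computed above. In particular, a longer window returns the same labels.

## IV. Theoretical Guarantee

**Theorem IV.1.** *Let Assumptions 1 and 2 hold, let $1\le k\le\lceil\log_2T\rceil$, and put $\Psi=k+T2^{-k}$. With any window of length at least $k$, the following bounds are achievable.*

*(a) For any class of $N\ge2$ models, $\mathrm{Reg}\le C\sqrt{T\Psi\log N}$.*

*(b) If in addition every $f_t$ is $\alpha$-strongly convex, with $\alpha$ known, then $\mathrm{Reg}\le C\Psi\log N$.*

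*(c) Let $g_\theta$ be affine and $L_g$-Lipschitz in $\theta$ on a closed convex set $\Theta$ of diameter $D_\Theta$. Then $\mathrm{Reg}\le C\sqrt{T\Psi}$, using one projected gradient step per period. The constant depends on $L_g$ and $D_\Theta$, but not on the dimension of $\theta$.*

The proof uses two lemmas, both proved in Appendix A. As in [17], smooth the cost by setting $J_\delta(v)=\mathbb E_\xi J(v+\delta\xi)$. This function is convex and differentiable, and $|J_\delta-J|\le LmT\delta\le C$ on the applied and benchmark sequences. Let $\Gamma_s=\nabla_{v_s}J_\delta(v)$, evaluated at the applied sequence. By (4), $\Gamma_s$ depends only on $v_{s-n},\dots,v_{s+n}$.

**Lemma 1.** *Replacing the probe labels by $\operatorname{sign}(a_{b-1}-\tau a_b)$ and $\operatorname{sign}(Y-Ua_b)$ changes the regret by at most $C$. With these labels, conditionally on all the $r_b$:*

*(i) The error $\hat\rho_b/\rho_b-1$ depends only on its own grid offset, has mean zero, and has absolute value at most $\epsilon$.*

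*(ii) Given $s$, $i$ and the history before the gradient probe, $a_by$ has mean $(\Gamma_s)_i/\kappa$.*

We use these labels from now on. Fix a comparator $g$ and give each learner the potential $D=-\log p(g)\ge0$, whose initial value is $D_0=\log N$. Let $D_b$ and $D_b'$ be its values just before and after update (5) in round $b$. Let $M_b=a_b/\hat a$ at that update, so that $1/C\le M_b\le C$.

**Lemma 2.** $\ \mathbb E\sum_bM_b(D_b-D_b')\le CD_0\Psi/d$.

*Proof of Theorem IV.1.* If $k<k_0$, then $\Psi\ge T/C$ and any fixed model suffices. Otherwise run Algorithm 1, and put $X_b=a_by\,(v_s-v_s^g)_i$. The factor in (5) is $1+\eta X_b/M_b$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$X_b\le\frac{M_b}{\eta}(D_b-D_b')+C\eta X_b^2.\tag{6}$$

By Lemma 1(ii), with sums over period $b-1$,

$$\mathbb EX_b=\frac1{\kappa md}\,\mathbb E\sum_s\langle\Gamma_s,v_s-v_s^g\rangle,\qquad \mathbb EX_b^2\le\frac{L^2}{md}\,\mathbb E\sum_s\|v_s-v_s^g\|^2.$$

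Sum (6) over completed rounds, which cover all but at most $3d$ steps. Lemma 2 gives

$$\mathbb E\langle\nabla J_\delta(v),v-v^g\rangle\le\frac{C\Psi D_0}{\eta}+C\eta\,\mathbb E\|v-v^g\|^2+Cd.\tag{7}$$

For (a), the left side is at least $\mathbb E J_\delta(v)-J_\delta(v^g)$, and $\|v-v^g\|^2\le4V^2T$. Choose $\eta=\sqrt{\Psi\log N/T}$. If this exceeds $\eta_0$, the trivial bound $CT$ already proves the claim.

For (b), any two trajectories satisfy $\|v_t-v_t'\|\le(1+\|K_0\|)\|z_t-z_t'\|$. Hence $J$ and $J_\delta$ are $\alpha'$-strongly convex, with $\alpha'=\alpha/(1+\|K_0\|)^2$. The left side of (7) is now at least

$$\mathbb EJ_\delta(v)-J_\delta(v^g)+\tfrac{\alpha'}2\,\mathbb E\|v-v^g\|^2.$$

For a sufficiently small constant $\eta$, the last term absorbs the quadratic term on the right of (7).

For (c), replace $p$ by a parameter $\theta$, initialized and reset to a fixed point of $\Theta$. Apply $v_t=v_t^\theta$ and use the projected gradient update [20]

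$$\theta\leftarrow\mathrm{Proj}_\Theta\big(\theta-\eta\,\hat a\,y\,\nabla_\theta(v_s^\theta)_i\big).$$

By (2) and the stability of $F$, $v_s^\theta$ is affine in $\theta$ with a bounded, recursively computable Jacobian. For a comparator $\theta^\star$, take $D=\frac12\|\theta-\theta^\star\|^2$. Expanding the square gives (6) with $C\eta$ in place of $C\eta X_b^2$. The only property of the potential needed in Lemma 2 is nonnegativity. Thus $\mathrm{Reg}\le C\Psi/\eta+C\eta T+Cd$, and we take $\eta=\sqrt{\Psi/T}$. ∎

**Corollary IV.1.** *Let $k\ge\lceil\log_2T\rceil$.*

*(a) Affine models have regret $O(\sqrt{T\log T})$. Any uniformly Lipschitz family with parameters in a bounded subset of $\mathbb R^{d_\theta}$ has regret $O(\sqrt{d_\theta T}\log T)$, and $O(d_\theta\log^2T)$ for strongly convex costs.*

*(b) The same bounds hold if labels are flipped independently with a known probability $\pi<1/2$, provided $k\ge C_\pi\log T$.*

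Part (a) covers softmax mixtures of scenarios with Lipschitz logits, the architecture used in [1]. For such nonconvex families the running time is exponential in $d_\theta$.

*Proof.* For (a), we have $\Psi=O(\log T)$. Passing to a $1/T$-net of the parameter set changes the best cost by $O(1)$, and gives $\log N=O(d_\theta\log T)$.

For (b), we use noisy binary search [21]. It locates a threshold among $K$ ordered points with failure probability $\gamma$, using $O_\pi(\log(K/\gamma))$ independently flipped comparisons. Take $h=T^{-1/2}$ and let $d$ be a sufficiently large multiple of $\log T$. In period $b+1$, spend half the steps repeating the gradient probe and taking a majority. Spend the other half on noisy search for $\hat\rho_b$, clipped to $[1/(2\kappa),2\kappa]$.

A window of length $3d+n+1$ contains all these probes. With probability $1-O(1/T)$, every outcome equals its noiseless value. Since $\epsilon^2T=O(1)$, the preceding proof applies with $\Psi=O(\log T)$. ∎

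The dependence on $k$ is optimal, including the constants in the exponents.

**Theorem IV.2.** *Let $\Lambda=\sqrt{\log T\log\log T}$. Consider the scalar plant with $A=0$, $B=Q=R=1$, $W=2$ and $G=50$. For all large $T$ and every $k\ge1$, there are two models against which every randomized controller has worst-case regret at least*

$$e^{-C\Lambda}\big(\sqrt T+T2^{-k/2}\big).$$

*For $\frac12$-strongly convex quadratic costs, the same statement holds with the bound $e^{-C\Lambda}(1+T2^{-k})$.*

Thus, for $k=c\log_2T$, the minimax regret is $T^{\max\{1/2,\,1-c/2\}+o(1)}$ for convex costs and $T^{\max\{0,\,1-c\}+o(1)}$ for strongly convex costs.

*Proof.* Set $w_t=0$ and use constant contexts. For $\gamma\in(0,1]$, the models $g_\pm\equiv\pm2\gamma$ produce the inputs $\mp\gamma$. Take

$$f_t(x,u)=\omega_t\big(\varepsilon_tu+\psi(x,u)\big),\qquad\varepsilon_t\in\{\pm1\},\quad\omega_t\in[e^{-1},e^3].\tag{8}$$

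Here $\psi=2(|u|-1)_+$ in the convex case and $\psi=x^2+u^2$ in the quadratic case. Both choices satisfy Assumption 2. Both also satisfy $f_t(x,u)\ge\omega_t\varepsilon_t\bar u$, where $\bar u$ is $u$ clipped to $[-1,1]$.

Appendix B constructs random weights and signs, together with a random $\lambda\in\{\pm1\}$, such that every controller satisfies

$$\mathbb E\sum_t\lambda\omega_t\varepsilon_t\ge\beta T,\qquad\mathbb E\sum_t\omega_t\varepsilon_t\bar u_t\ge-\frac CT,\tag{9}$$

where $e^{-C\Lambda}\max\{T^{-1/2},2^{-k/2}\}\le\beta\le1$.

The controller's expected cost is therefore at least $-C/T$. In the convex case, with $\gamma=1$, the expected cost of $g_\lambda$ is at most $-\beta T$. In the quadratic case it is at most $(-\gamma\beta+2e^3\gamma^2)T$, which equals $-\beta^2T/(8e^3)$ for $\gamma=\beta/(4e^3)$. Some fixed cost sequence attains at least the average regret. ∎

**Theorem IV.3.**

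*(a) Divide time into disjoint episodes of length $k$, and allow any number of comparisons, each counting only already elapsed steps of a single episode. For the plant of Theorem IV.2 and two models, the minimax regret is $\Omega(T/\sqrt k)$. For strongly convex costs it is $\Omega(T/k)$.*

*(b) Under Assumptions 1 and 2, sliding windows of any fixed length $k\ge k_0$ allow regret $o(T)$ against any finite class.*

*Proof.* For (a), use (8) with independent uniform signs $\varepsilon_t$ and $\lambda$. Let $s_I$ be the sign of $\sum_{t\in I}\varepsilon_t$ over episode $I$, and put $\omega_t=(3+\lambda s_I)/2$ on that episode. The labels do not depend on $\omega$, and $\mathbb E[\omega_t\mid\varepsilon]=3/2$. Hence $\mathbb E\,\omega_t\varepsilon_t\bar u_t=0$. By symmetry and the fourth-moment inequality,

$$\mathbb E[\varepsilon_ts_I]=\frac1{|I|}\,\mathbb E\Big|\sum_{\tau\in I}\varepsilon_\tau\Big|\ge(3|I|)^{-1/2}\qquad(t\in I).\tag{10}$$

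So (9) holds with $\beta=(12k)^{-1/2}$ and no error term, and we conclude as before. Part (b) is proved in Appendix C. ∎

## V. Conclusion

Preferences can replace numerical losses in closed-loop fine-tuning, even when the cost changes arbitrarily. Comparisons must overlap in time, and $\log_2T$ is the window length at which one label per step reaches the full-information exponents.

The upper bounds assume a known linear plant and an evaluator who resolves polynomially small cost differences, possibly with independent mistakes. They also use actively designed comparisons, so they are not guarantees for DPO on passively collected pairs. Nonlinear plants, evaluators of limited resolution, and the exact subpolynomial factor remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $o_b=\varphi_b'(r_b+4\kappa\delta)-\varphi_b'(r_b)$. The function $\varphi_b'$ is monotone with values in $[1/L,L]$ on $[\bar r,\bar r+2]$. Integrating over $r_b$ therefore gives $\mathbb Eo_b\le4\kappa\delta L$. Every chord slope of $\varphi_b$ used in a probe is within $o_b$ of $a_b$.

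Run the algorithm with the replacement labels. A true gradient label can differ from its replacement only if $|Y-Ua_b|\le\kappa o_b$. This has conditional probability at most $Lo_b$. A true scale label can differ only if some grid point $\tau$ satisfies $|a_{b-1}-\tau a_b|\le o_{b-1}+\kappa o_b$. This has conditional probability at most $2L(o_{b-1}+\kappa o_b)/h$.

Since $h\ge1/T$, the two runs coincide except with probability $CT\delta/h\le C/T$. Both have total cost at most $CT$ in absolute value, which proves the first claim.

The random offset makes $\hat\rho_b-\rho_b$ uniform on $[-h/2,h/2]$. Together with $\rho_b\ge1/\kappa$, this proves (i).

Since $|Y/a_b|\le\kappa$, averaging $y$ over $U$ gives $Y/(\kappa a_b)$. By the fundamental theorem of calculus in entry $(s,i)$, averaging $Y$ over $\xi$ gives $(\Gamma_s)_i$. The inputs $v_{s-n},\dots,v_{s+n}$ are fixed before the probe is drawn, so (ii) follows. ∎

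*Proof of Lemma 2.* Condition on all the $r_b$ and consider one learner. Let $M_b^+$ be the value of $a_b/\hat a$ after step 5 of round $b$. Since $\rho_{b+1}\rho_{b+2}\rho_{b+3}=a_b/a_{b+3}$,

$$M_{b+3}=M_b^+\prod_{j=1}^3\frac{\hat\rho_{b+j}}{\rho_{b+j}}.\tag{11}$$

The three grid offsets are drawn after $M_b^+$ and $D_{b+3}$ have been determined. By Lemma 1(i), the product has conditional mean $1$ and differs from $1$ by at most $4\epsilon$. In particular,

$$\mathbb E[M_{b+3}D_{b+3}]=\mathbb E[M_b^+D_{b+3}].$$

Without a reset, $M_b^+D_{b+3}=M_bD_b'$. With a reset, $M_b^+D_{b+3}\le LD_0$, while $M_bD_b'\ge0$. The sum over this learner's rounds therefore telescopes to

$$\mathbb E\sum_bM_b(D_b-D_b')\le LD_0\big(1+\mathbb E[\text{number of resets}]\big).$$

To count resets, track the squared distance between $M$ and its value at the most recent reset, or in the first round if there has been none. By (11), each round increases its expectation by at most $C\epsilon^2$. The reference value lies in $[1/L,L]$, and a reset requires $M_b<1/(2L)$ or $M_b>2L$. So each reset removes at least $1/(4L^2)$ from this nonnegative quantity.

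The expected number of resets is thus at most $C\epsilon^2T/d$. Sum over the three learners and use $d+\epsilon^2T\le C\Psi$. ∎

## Appendix B: The Construction for Theorem IV.2

We prove (9). Symbols introduced here are local to this appendix, and the $\varepsilon_t$ are always independent uniform signs.

Taking $\omega_t=1$ and $\lambda=\operatorname{sign}\sum_t\varepsilon_t$ gives (9) with $\beta=(3T)^{-1/2}$, by (10). This settles the case $k>\log_2T$, so assume $k\le\log_2T$.

The weights will combine fast fluctuations with a slow drift. The fluctuations use up the available labels. The drift decides which model is better, and we hide it by moment matching, in the manner of [22], [23].

**Step 1: The weights.** Put

$$d=\max\{1,\lfloor k/2\rfloor\},\quad q=d+1,\quad h=\frac{2^{-d}}{32e^6q},\quad r=(q+2)\lceil4\log_2T\rceil,$$

$$\sigma=\frac{h}{4\sqrt{8\log T}},\qquad\ell=4\Big\lceil\frac{r^2e^{6\Lambda}}{\sigma^2}\Big\rceil,\qquad p=\Big\lceil\sqrt{\frac{\log T}{\log\log T}}\Big\rceil.$$

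Then $\ell d\le2^ke^{C\Lambda}$, $(4p)^p\le e^{C\Lambda}$ and $p\Lambda\ge\log T$. If $\ell d>T$, then $2^{-k/2}\le e^{C\Lambda}T^{-1/2}$ and constant weights again suffice. Assume $\ell d\le T$.

Divide time into *cells* of $d$ steps. Group the cells into *blocks* of $\ell$ cells, leaving any remainder outside all blocks. For a block $I$, let $s_I=\operatorname{sign}\sum_{t\in I}\varepsilon_t$. Define $\phi^I_j=1-|2i/\ell-1|$ if $j$ is its $i$th cell, $0\le i<\ell$, and $\phi^I_j=0$ otherwise.

Let $P_+$ and $P_-$ be the positive and negative parts of

$$\mu=2^{1-p}\sum_{i=0}^p(-1)^{p-i}\binom pi\delta_{i/p},$$

where $\delta_x$ is a point mass. They are probability measures on $[0,1]$. Their moments of order less than $p$ agree, because $\mu$ is a $p$th finite difference.

Draw a uniform sign $\lambda$ independently of $\varepsilon$. Given both, draw independent $\zeta_I\sim P_{\lambda s_I}$. Independently of all this, draw independent $X_j\sim\mathrm{Unif}[0,1]$ and $Z_j\sim\mathcal N(0,1)$. Put

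$$Y_j=\sigma Z_j+\sum_I\zeta_I\phi^I_j,\qquad\Delta_j=Y_j-Y_{j-1},\qquad b_j=e^{X_j+Y_j}.$$

On cell $j$, the weight $\omega_t$ is $b_j$ computed with $Z_j$ clipped to $[-\sqrt{8\log T},\sqrt{8\log T}]$. Thus $\omega_t\in[e^{-1},e^3]$. Except with probability $2T^{-3}$ no clipping occurs, and then

$$Y_j\in[-1,2]\quad\text{and}\quad|\Delta_j|\le h\qquad\text{for all }j.\tag{12}$$

For $\phi\ge0$ we have $\int e^{\zeta\phi}d\mu(\zeta)=2^{1-p}(e^{\phi/p}-1)^p\ge2(\phi/(2p))^p$. The factor of $\omega_t$ contributed by $X_j$ and the clipped $Z_j$ has mean at least $1$. By (10), a step $t$ in cell $j$ of block $I$ therefore satisfies

$$\mathbb E[\lambda\omega_t\varepsilon_t]\ge\tfrac12\,\mathbb E[\varepsilon_ts_I]\int e^{\zeta\phi_j^I}d\mu(\zeta)\ge(3\ell d)^{-1/2}\Big(\frac{\phi_j^I}{2p}\Big)^p.$$

Steps outside the blocks contribute zero, and at least $T/4$ steps have $\phi^I_j\ge1/2$. The first inequality of (9) follows, with

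$$\beta=\tfrac14(3\ell d)^{-1/2}(4p)^{-p}\ge e^{-C\Lambda}2^{-k/2}.$$

**Step 2: A simulator for the labels.** Fix the controller's random bits. Since $k\le2d+1$, a comparison made in cell $j$ returns the sign of

$$c_-b_{j-2}+c_0b_{j-1}+c_+b_j.\tag{13}$$

The coefficients are determined by $\varepsilon$ and the earlier labels. Terms with negative index are absent. Given $X$, the sign depends on $Y$ only through $\Delta_{j-1}$ and $\Delta_j$.

Consider a simulator that knows $X$ and $\varepsilon$ and may *read* increments $\Delta_j$. It answers a comparison as soon as the sign is the same for all values in $[-h,h]$ of the unread increments. Otherwise it reads the unread increment with the larger coefficient and tries again. The coefficient of $\Delta_{j-1}$ is $|c_-|$, and that of $\Delta_j$ is $|c_+|$. Under (12), all its answers are correct.

Suppose (12) holds and the simulator reads an increment with coefficient $|c|$. Then $c\ne0$. After division by $b_{j-1}$, expression (13) takes both signs as the unread increments vary, and it varies by at most $4e^2h|c|$. Hence the true weights satisfy

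$$|c_-b_{j-2}+c_0b_{j-1}+c_+b_j|\le4e^5h|c|.\tag{14}$$

**Step 3: Long runs of increments are not read.** Fix $\varepsilon$ and any $Y$ satisfying (12). We claim that, except with probability $T^{-3}$ over $X$, no $r$ consecutive increments are all read.

The $b_j$ are now independent, with densities at most $e$. For fixed coefficients, (14) confines the weight multiplying $c$ to an interval of length $8e^5h$. Given the other weights, this has probability at most

$$\pi_0=8e^6h=\frac{2^{-d}}{4q}.$$

Call $\Delta_j$ *early* if it is read in cell $j$, and *late* if it is read in cell $j+1$. There are no other possibilities. Condition on $b_0,\dots,b_{i-1}$ and consider $\Delta_{i+1},\dots,\Delta_{i+q}$.

Given $b_0,\dots,b_{j-1}$, the comparisons in cell $j$ come from a fixed decision tree with fewer than $2^d$ query nodes. So $\Delta_j$ is early with probability at most $2^d\pi_0$. The probability that any of the $q$ increments is early is at most $1/4$.

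Next suppose all $q$ are late. There are at most $2^{(q+2)d}$ label strings for cells $i,\dots,i+q+1$, and at most $d^q$ choices of the comparisons that cause the reads. Fixing these choices fixes $q$ constraints of the form (14). The constraint for $\Delta_j$ involves only $b_{j-1},b_j,b_{j+1}$, and it confines $b_{j-1}$. Integrating over $b_i$, then $b_{i+1}$, and so on, bounds their joint probability by $\pi_0^q$. Thus all $q$ increments are late with probability at most

$$2^{(q+2)d}(d\pi_0)^q=4^d\Big(\frac d{4q}\Big)^q\le\frac14.$$

The event that all $q$ increments are read therefore has conditional probability at most $1/2$. It is determined by $b_0,\dots,b_{i+q+1}$. Applying this at $i,\ i+q+2,\ i+2(q+2),\dots$ bounds the probability of a given run of length $r$ by $T^{-4}$. A union bound proves the claim.

**Step 4: The drift is hidden.** Fix a step $t$, in cell $j_0$. Let the simulator also read $Y_{j_0}$, and let it stop instead of completing a run of $r$ read increments. It outputs $0$ if it stops, and otherwise outputs

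$$\Xi=\varepsilon_t\bar u_t\exp\big(X_{j_0}+\min\{Y_{j_0},2\}\big).$$

This procedure is defined for every real vector $Y$, and $|\Xi|\le e^3$. By Step 3, $\Xi$ equals the true value of $\omega_t\varepsilon_t\bar u_t$ except with probability $3T^{-3}$. This holds whatever laws on $[0,1]$ are used for the $\zeta_I$.

Take a block $I$ not containing $t$. Condition on everything except $Z$ and $\zeta=\zeta_I$, so that $Y=Y^0+\zeta\phi^I+\sigma Z$ with $Y^0$ fixed. Let $\Pi$ be the orthogonal projection onto the span of the linear functionals read. Each decision to read depends only on earlier readings. The likelihood ratio of the simulator's record, relative to $\zeta=0$, is therefore

$$e^{\zeta S-\zeta^2\nu/2},\qquad S=\frac{\langle\Pi\phi^I,Y-Y^0\rangle}{\sigma^2},\qquad\nu=\frac{\|\Pi\phi^I\|^2}{\sigma^2}.$$

The read increments join the cells into clusters of at most $r$ cells. Choose a representative of each cluster, choosing $j_0$ for its own. On each cluster, let $\chi$ be constant and equal to $\phi^I$ at the representative. Since $\phi^I_{j_0}=0$, every functional read vanishes on $\chi$, so $\Pi\chi=0$. Cauchy–Schwarz within clusters gives

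$$\nu\le\frac{\|\phi^I-\chi\|^2}{\sigma^2}\le\frac{r^2}{\sigma^2}\sum_j(\phi^I_j-\phi^I_{j-1})^2\le\frac{4r^2}{\ell\sigma^2}\le\bar\nu:=e^{-6\Lambda}.$$

Set $S'=S+\sqrt{\bar\nu-\nu}\,Z'$, with $Z'$ a fresh standard Gaussian, and write $\mathbb E_0$ for expectation at $\zeta=0$. Likelihood ratios have mean $1$, so $\mathbb E_0e^{\zeta S'-\zeta^2\bar\nu/2}=1$ for every real $\zeta$. Hence $S'\sim\mathcal N(0,\bar\nu)$ under $\mathbb E_0$.

Let $\mathrm{TV}$ be the total variation distance between the records under $\zeta\sim P_+$ and $\zeta\sim P_-$. Jensen's inequality and moment matching yield

$$(2\,\mathrm{TV})^2\le\mathbb E_0\Big(\int e^{\zeta S'-\zeta^2\bar\nu/2}d\mu\Big)^2=\iint e^{\zeta\zeta'\bar\nu}d\mu\,d\mu=\sum_{i\ge p}\frac{\bar\nu^i}{i!}\Big(\int\zeta^id\mu\Big)^2\le2\bar\nu^p.$$

Thus $\mathrm{TV}\le e^{-3p\Lambda}\le T^{-3}$.

**Step 5: Conclusion.** One block at a time, replace the law of $\zeta_I$ by $P_+$ in every block not containing $t$. By Step 4, this changes $\mathbb E\,\Xi$, and hence $\mathbb E[\omega_t\varepsilon_t\bar u_t]$, by at most $CT^{-2}$ in total.

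In the modified model, $\lambda$ enters only through $\lambda s_I$ for at most one block. That product is a uniform sign independent of $\varepsilon$. So the whole weight sequence is independent of $\varepsilon$. Since $u_t$ depends only on the weights and on $\varepsilon_0,\dots,\varepsilon_{t-1}$, the modified expectation is zero. Summing over $t$ proves the second inequality of (9). ∎

## Appendix C: Proof of Theorem IV.3(b)

Keep the periods and probes of Section III, but exchange the roles of $b-1$ and $b$ in the scale probes. Lemma 1 applies unchanged, so we use its labels and condition on the $r_b$. The $a_b$ are then fixed, and the scale probes give independent unbiased estimates $\tilde\rho_b\in(0,2\kappa]$ of $a_b/a_{b-1}$.

Fix an integer $S\ge1$ and define

$$\ell_1=1,\qquad E_j=2V(2\kappa)^{2\ell_j},\qquad q_j=\lceil4S^2E_j^2\log N\rceil,\qquad\ell_{j+1}=q_j\ell_j.$$

Draw $j$ uniformly from $\{1,\dots,S\}$. Divide the rounds into blocks of $\ell_j$ rounds, and the blocks into groups of $q_j$ blocks. Each group starts three fresh learners with uniform weights. Its $I$th block belongs to learner $I\bmod3$, which keeps its weights fixed during all periods $b-1$ with $b$ in that block.

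For $I\ge2$, draw a round $b$ uniformly from block $I$ and a round $b'$ uniformly from block $I-1$. Using the gradient probe $(s,i,y)$ of round $b$, form

$$X_I(g)=y\,(v_s-v_s^g)_i\prod_{b'<l\le b}\tilde\rho_l,\qquad|X_I(g)|\le E_j.$$

Multiply $p(g)$ by $1+\eta X_I(g)$, where $\eta=E_j^{-1}\sqrt{\log N/q_j}\le1/(2E_j)$. The update is available before this learner's next block. As in (6), summing over the group gives

$$\sum_{I\ge2}X_I(g)\le\frac{3\log N}{\eta}+\eta q_jE_j^2\le\frac{2q_j}S.\tag{15}$$

Let $\bar a_I$ be the average of $1/a_b$ over block $I$, and let $\bar a\ge1/L$ be its average over the group. Let $R_I=\sum_s\langle\Gamma_s,v_s-v_s^g\rangle$, summed over the steps controlled in block $I$. Then $|R_I|\le Cd\ell_j$.

The gradient probes of block $I$ involve only inputs applied up to block $I+1$. These inputs depend only on scale estimates from blocks up to $I-2$, so they are independent of the estimates appearing in $X_I$. By Lemma 1,

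$$\mathbb E[X_I(g)\mid j]=\frac{\bar a_{I-1}}{\kappa md\ell_j}\,\mathbb E[R_I\mid j].$$

Insert this into (15), replace $\bar a_{I-1}$ by $\bar a$, and add the first block. This gives

$$\sum_I\mathbb E[R_I\mid j]\le Cd\ell_j\Big(\frac{q_j}S+\sum_I|\bar a_I-\bar a|\Big).\tag{16}$$

Consider the longest initial segment of completed rounds whose length is a multiple of $\ell_{S+1}$. On it, let $A_j(b)$ be the average of $1/a$ over the block of length $\ell_j$ containing $b$. The partitions are nested, so the functions $A_j-A_{j+1}$ are orthogonal. Their mean squares therefore sum to at most $L^2$. By Cauchy–Schwarz, the average of $|A_j-A_{j+1}|$ over rounds and over $j$ is at most $L/\sqrt S$.

Sum (16) over groups, average over $j$, and bound the remaining steps trivially. Convexity of $J_\delta$ gives

$$\mathrm{Reg}\le\frac{CT}{\sqrt S}+Cd\,\ell_{S+1}.$$

Let $S\to\infty$ slowly enough that $\ell_{S+1}\le\sqrt T$. Then $\mathrm{Reg}=o(T)$. ∎
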